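# Limits of Compressed Lempel-Ziv Majority Prediction over Large Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A predictor is *majority-respecting* if it follows the strict majority, whenever there is one, among the earlier continuations of the current LZ77 phrase. Kosoy's LZP and Avnery's LZM are of this kind. We prove a lower bound for every deterministic implementation of such a rule. Consider strings of length $n$ with at most $z$ phrases over a known alphabet of size $\sigma$, where $\sigma\le z\le n^{1-\varepsilon}$, and words of $w=\Theta(\log n)$ bits. In $z\operatorname{polylog}(n)$ words of space, the worst-case time per symbol is $\Omega(\log(\log\sigma/\log\log n))$. We then solve Avnery's open problem by giving a deterministic run-length encoded string with $r$ runs that supports insertions, rank, symbol counts and range majority over any word-sized alphabet. It uses $O(r)$ words and optimal $O(1+\log r/\log w)$ worst-case time, so LZM runs in $O(1+\log z/\log\log n)$ time per symbol. Hence, in the above range and space, and with alphabets as large as $z$, constant worst-case time is achievable if and only if $z=\operatorname{polylog}(n)$.

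**Keywords:** sequence prediction, Lempel-Ziv factorization, cell-probe lower bounds, run-length encoding, dynamic data structures

## 1. Introduction

An online predictor is judged by its mistakes, its memory and the time it spends on each symbol. For repetitive strings, all three can be bounded in terms of the number $z$ of LZ77 phrases. The Lempel-Ziv Plurality predictor (LZP) of Kosoy (2026) lets the earlier occurrences of the current phrase vote on the next symbol, and makes $O(z\log n)$ mistakes on a string of length $n$. Avnery (2026) observed that it suffices to follow strict majorities. His Lempel-Ziv Majority predictor (LZM) does so with a run-length Burrows-Wheeler transform (RLBWT), in $O(\log z+\log\log n)$ time per symbol and $z\operatorname{polylog}(n)$ space.

Avnery obtains constant time per symbol when $z=\operatorname{polylog}(n)$ and the alphabet size $\sigma$ is constant. He asks for a data structure that would remove the restriction on the alphabet. One may equally ask whether some other implementation could remove the restriction on $z$ as well. We show that the first restriction can be removed, but that the two cannot be removed together.

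Our first contribution is a time-space lower bound for all deterministic majority-respecting predictors, whether or not they use a BWT. For $\sigma\le z\le n^{1-\varepsilon}$, a predictor with $S\ge z$ words of $w$ bits needs worst-case time
$$
\Omega\left(\log\frac{\log\sigma}{\log(S/z)+\log w}\right).
$$
Lower bounds for index queries do not apply directly, because a predictor sees its query one symbol at a time and can work while it arrives. We encode predecessor search in elections that are decided by one vote. Most of the query is revealed by its last symbol, so everything the predictor does before that symbol can be tabulated.

Our second contribution answers Avnery's question positively. We support all four operations of his interface in $O(1+\log r/\log w)$ worst-case time and $O(r)$ words, where $r$ is the number of runs. The structure is deterministic and does not know the alphabet in advance. Rank queries use a hierarchy of partitions that are not required to be nested, so each can be rebalanced by moving one item. Majority queries use rounded frequency summaries, many of which fit in a word.

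Together, these results locate the threshold for constant worst-case time. For $w=\Theta(\log n)$, $z\le n^{1-\varepsilon}$, space $z\operatorname{polylog}(n)$ and alphabets as large as $z$, it is exactly $z=\operatorname{polylog}(n)$. Above the threshold our bounds for predictors do not match (Table 1), and Section 5 discusses the gap.

**Table 1.** Deterministic majority-respecting predictors for $w=\Theta(\log n)$. Times are worst-case and cover one update and one prediction. The last row assumes $\sigma\le z\le n^{1-\varepsilon}$.

| Predictor | Time per round | Space (words) | Alphabet |
|---|---|---|---|
| LZM (Avnery) | $O(\log z+\log\log n)$ | $O(z\log z\log n)$ | dynamic |
| LZP, alphabet-indexed (Avnery) | $O(\sigma(1+\log z/\log\log n))$ | $O(\sigma z\log z\log n)$ | fixed |
| LZM (Corollary 14) | $O(1+\log z/\log\log n)$ | $O(z\log z\log n)$ | dynamic |
| Any (Theorem 6) | $\Omega(\log(\log\sigma/\log\log n))$ | $z\operatorname{polylog}(n)$ | fixed or dynamic |

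### 1.1 Related Work

Our lower bound rests on the predecessor trade-off of Pătraşcu and Thorup (2006). Belazzougui and Navarro (2015) use that trade-off to prove a bound of the same shape for static rank queries. Kempa and Kociumaka (2026) prove lower bounds for BWT and related queries in compressed space. In both works the query arrives all at once. We know of no earlier superconstant time lower bound for majority-respecting predictors.

Ohno et al. (2018) maintain an RLBWT in $O(\log r)$ time per symbol. Bonizzoni et al. (2026) use incremental RLBWT indexes to compute longest repeating suffixes, and Köppl and Kucherov (2026) compute LZ77 in near-real time in $O(n)$ words.

The closest bound for dynamic rank is the $O(\log r/\log\log r)$ worst-case time of Munro and Nekrich (2015), which is not constant for $r=w^{O(1)}$. Kopelowitz (2012) solves the underlying colored predecessor problem with randomized updates. For dynamic range majority, Gagie et al. (2020) obtain $O(\log n/\log\log n)$ query time and $O(\log n)$ amortized update time. The structures of Munro and Nekrich and of Gagie et al. also support deletions, which ours does not.

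The use of a B-tree of degree $w^{\Theta(1)}$ was suggested by Avnery (2026, Section 5). Splitting nodes gradually is a standard way to get worst-case bounds (see Andersson and Thorup, 2007), and saving space by indexing a sample of the items is also standard. Our summaries are those of Misra and Gries (1982), merged as in Agarwal et al. (2013), with an added rounding step.

## 2. Setting

This section fixes the model, recalls the definitions of Avnery (2026), and states the known results that we use.

### 2.1 Notation and Model of Computation

Strings are indexed from zero, $u[a:b]=u[a]\cdots u[b-1]$, and $[m]=\{0,\dots,m-1\}$. Logarithms are binary, and within asymptotic notation they are taken to be at least $1$. We write
$$
h(s)=1+\log s/\log w .
$$

Upper bounds are for the word RAM with multiplication, with words large enough to hold symbols, lengths and pointers. Numbers of $O(w)$ bits take $O(1)$ words. As usual for fusion nodes, $O(1)$ constants depending only on $w$ are available.

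Lower bounds are for the cell-probe model. Memory consists of $w$-bit cells with $w$-bit addresses, time is the number of cells accessed, and space is the largest number of nonzero cells at any moment. Nothing is kept between rounds except the memory. All algorithms are deterministic and all times are worst-case.

### 2.2 Predictors and Run-Length Encoded Strings

The LZ77 factorization cuts a string greedily into *phrases*. Each phrase is either a symbol not seen before, or the longest prefix of the remaining text that also starts at an earlier position, with overlaps allowed. It is well known that no partition into single symbols and such copies has fewer parts.

A *round* of a predictor consists of reading one symbol and predicting the next. If the history has last phrase $P$, then every occurrence of $Pc$ in the history is a *vote* for the symbol $c$.

**Definition 1 (Majority-respecting).** A predictor is *majority-respecting* if it predicts $c$ whenever $c$ has more than half of the votes.

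**Definition 2 (Augmented incremental RLE).** Such a structure maintains an initially empty string $L$ under four operations:

- $\operatorname{rank}_c(L,i)$ counts the occurrences of $c$ in $L[0:i]$;
- $C_L(c)$ counts the symbols of $L$ that are smaller than $c$;
- $\operatorname{insert}(i,c)$ inserts $c$ after the first $i$ symbols;
- $\operatorname{candidate}(a,b)$ returns the strict majority symbol of $L[a:b]$ if there is one, and anything otherwise.

### 2.3 Known Results

**Lemma 3 (LZM; Avnery, 2026, Sections 4.3 and 4.4).** Suppose that an augmented incremental RLE structure takes time $T(r)$ per operation and $O(r)$ words on strings with at most $r$ runs. Then LZM can be implemented with update time $O(T(r))$, prediction time $O(1)$ and $O(r)$ words, where $r=O(z\log z\log n)$. It is majority-respecting and makes at most $z(\log n+1)$ mistakes.

The bound on $r$ comes from Kempa and Kociumaka (2020).

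**Lemma 4 (Predecessor search; Pătraşcu and Thorup, 2006).** Let $N$ be a power of two, $\nu\le\log N$ and $w\ge\log N+\nu$. Consider a static structure of $S'\ge N$ cells that stores any $N$ keys of $\log N+\nu$ bits, each labeled by a bit. A query returns the label of the largest stored key not exceeding a given key. If $\nu\ge a:=\log(S'/N)+\log w$, then some query needs $\Omega(\log(\nu/a))$ probes.

Appendix A reads this case off their general formula.

**Lemma 5 (Building blocks).** Each of the following can be maintained in $O(s+1)$ words, where $s$ is its current size.

1. A set of $O(w)$-bit keys, under insertions, deletions and predecessor queries in $O(h(s))$ time (Pătraşcu and Thorup, 2014). Appending a pointer to each key gives a *dictionary*.
2. A sequence of nonnegative $O(w)$-bit integers, under the following operations in $O(h(s))$ time: computing a prefix sum, finding the first prefix sum that reaches a given value, adding one to an entry, dividing an entry into two with the same total, and merging two adjacent entries (Bille et al., 2018, Theorem 2).
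3. A list, under insertions and comparisons of the positions of two items in $O(1)$ time (Dietz and Sleator, 1987).

## 3. A Lower Bound for Majority-Respecting Predictors

We first build a history whose votes answer predecessor queries, and then turn a fast predictor into a static structure. The properties of the history are verified in Appendix A.

**Theorem 6 (Time-space trade-off).** Fix $0<\varepsilon<1$. Let $2\le\sigma\le z\le n^{1-\varepsilon}$, $w\ge\log n$, $S\ge z$ and $t\ge1$. Suppose that on every string in $[\sigma]^n$ with at most $z$ phrases, a deterministic predictor is majority-respecting, uses at most $S$ cells, and makes at most $t$ probes per round. Then
$$
t=\Omega\left(\log\frac{\log\sigma}{\log(S/z)+\log w}\right),
$$
with a constant depending only on $\varepsilon$. The predictor may know $n$, $z$, $\sigma$ and the number of the round.

### 3.1 Encoding Predecessor Search in Votes

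Let $U=2^\nu$ be the largest power of two with $U\le\sigma^{\varepsilon/8}$. We may assume that the fraction in Theorem 6 exceeds a large constant depending on $\varepsilon$, since otherwise $t\ge1$ suffices. Then $\nu=\Theta(\log\sigma)$ and $U\ge\max\{8,w,S/z\}$. We may also assume that $t\le U$.

Let $N$ be the largest power of two with $N\le z/16$, and put
$$
M=U^4,\qquad G=N/M .
$$
Since $z\ge\sigma\ge M^2$, we have $N\ge M$, so $G$ is a positive integer. We view a key of $\log N+\nu$ bits as a triple $(g,c,j)\in[G]\times[M]\times\{1,\dots,U\}$, in lexicographic order.

Take any set of $N$ labeled keys. Let $\chi(g,c,j)$ be the label of the predecessor of $(g,c,j)$, or $0$ if there is none. Call $(g,c,j)$ a *change point* if $j<U$ and $\chi(g,c,j)\ne\chi(g,c,j+1)$. In that case $(g,c,j+1)$ is a stored key, so there are at most $N$ change points.

We use the $M+3\le\sigma$ symbols $0$, $1$, $\diamond$ and $\#_c$ for $c\in[M]$. Let $a_g$ be the binary representation of $g$ with exactly $U$ bits, which exists because $G\le2^w\le2^U$. The *ballot* of a triple $(g,c,j)$ is the string
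$$
a_g^{\,j}\;\#_c\;\chi(g,c,j).
$$
The string $H$ goes through the pairs $(g,c)$ in order. For each pair it contains the ballot of $(g,c,U)$ once, followed by two copies of the ballot of each change point $(g,c,j)$. The query $(g,c,j)$ is represented by the history
$$
H_{g,c,j}=H\diamond a_g^{\,j}\,\#_c .
$$

**Lemma 7 (Ballots).** Each $H_{g,c,j}$ is a proper prefix of a string in $[\sigma]^n$ with at most $z$ phrases. On this history there are fewer than $2U$ votes, all for $0$ or $1$, and $\chi(g,c,j)$ wins by exactly one vote.

### 3.2 Tabulating the Predictor's Preparation

The predictor has many rounds in which to act on $g$ and $j$. However, that work cannot depend on $c$, so one record of it serves $M$ queries.

**Proof of Theorem 6.** We use static hash tables with linear space and $O(1)$ worst-case probes per lookup (Fredman et al., 1984). Run the predictor on $H$, and store $|H|$ and a *base table* of its nonzero cells, keyed by address. This takes $O(S)$ cells.

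For each pair $(g,j)$, continue from the state after $H$ by feeding the predictor $\diamond a_g^{\,j}$. Store the final contents of the cells written during these rounds in a table $T_{g,j}$. It has at most $(U^2+1)t\le2U^3$ entries. There are $GU$ such tables, so together with an array of pointers to them they take $O(GU^4)=O(N)$ cells.

To answer $(g,c,j)$, simulate the single round that reads $\#_c$. The query algorithm remembers the writes made in that round. It looks up any other cell first in $T_{g,j}$ and then in the base table, and treats it as zero if it is in neither. This reproduces the prediction on $H_{g,c,j}$, which is $\chi(g,c,j)$ by Lemma 7.

We have obtained a static predecessor structure with $O(S)$ cells and $O(t)$ probes per query. Its keys fit in a word, since $NU\le n$. Apply Lemma 4 with $\nu=\Theta(\log\sigma)$ and $a=O(\log(S/z)+\log w)$. The condition $\nu\ge a$ holds by the assumption made in Section 3.1. ∎

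The proof also covers a weaker rule. Let $0<\gamma\le1/2$, and suppose that the predictor need only follow a symbol with more than a $1/2+\gamma$ share of the votes. Run the construction with $\min\{\sigma,\lfloor1/\gamma\rfloor\}$ in place of $\sigma$. The winner's share then exceeds $1/2+1/(4U)\ge1/2+\gamma$, so Theorem 6 holds with the same substitution.

## 4. An Optimal Incremental Run-Length Encoded String

We now implement Definition 2 from three components: weighted lists, colored predecessor queries and range summaries. Their update procedures and remaining proofs are given in Appendix B.

Throughout, $B=\max\{8,\lfloor w^{1/4}\rfloor\}$. Every list begins with a dummy head item. Items are accessed by pointers, and each new item is inserted after an existing one.

### 4.1 Sliding Partitions and Weighted Lists

A *sliding partition* with parameter $m\ge2$ divides a growing list into *blocks* of consecutive items, starting from one block. Some disjoint pairs of adjacent blocks are *coupled*. A new item joins the block $X$ of its predecessor, and then three rules are applied in order.

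1. If $X$ is uncoupled and has $2m$ items, open an empty block right after $X$ and couple the two.
2. If $X$ belongs to a coupled pair $(Y,Y')$ with $|Y'|<m$, *move* the last item of $Y$ to the front of $Y'$.
3. If $X$ belongs to a coupled pair $(Y,Y')$ with $|Y'|=m$, uncouple the pair.

A move shifts one boundary and leaves the order of the list unchanged.

**Lemma 8 (Sliding partitions).** An insertion causes at most one move. At all times each block has at most $2m$ items, and of any two adjacent blocks at least one has $m$ or more items. In particular, $\ell$ consecutive items meet at most $2\ell/m+3$ blocks.

A *weighted list* has items with nonnegative integer weights, of total less than $2^w$. It supports four operations:

- $\operatorname{split}(x,p)$ creates an item right after $x$ and gives it $p\ge0$ units of the weight of $x$;
- $\operatorname{increment}(x)$ adds one to the weight of $x$;
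- $\operatorname{before}(x)$ returns the total weight of the items preceding $x$;
- $\operatorname{find}(i)$ returns the item that holds the $i$-th unit of weight.

This is a version of Lemma 5(2) with pointers in place of indices. We build it as a tree of sliding partitions, which Section 4.3 will augment.

**Lemma 9 (Weighted lists).** A weighted list of $s$ items can be maintained in $O(s)$ words and $O(h(s))$ time per operation.

### 4.2 Colored Predecessors

Now let every item have an $O(w)$-bit *color*. The query $\operatorname{pred}(q,c)$ returns the last item of color $c$ at or before the item $q$, if there is one.

**Lemma 10 (Colored predecessors).** A colored list of $s$ items can be maintained under insertions and $\operatorname{pred}$ queries in $O(s)$ words and $O(h(s))$ time per operation.

The core of the proof is a *layered structure* for at most $R$ items. It uses $O(K)$ words per item, where $K=\lceil\log_BR\rceil$. Let $\mathcal P_0$ be the partition into single items. For $1\le i\le K$, let $\mathcal P_i$ be a sliding partition of the items with parameter $B^i$. Thus $\mathcal P_K$ has one block. The partitions evolve independently and need not refine one another.

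A *piece* of a block $Y\in\mathcal P_i$ is a nonempty intersection of $Y$ with a block of $\mathcal P_{i-1}$. By Lemma 8, $Y$ has at most $4B+3$ pieces. We store the following.

- For each block, distinct $O(\log B)$-bit names for its pieces, packed in list order.
- For each block $Y$ and each color $c$ in it, a *record*. It has an *entry* for each piece of $Y$ that contains $c$, holding the piece's name and its first and last items of color $c$.
- For each item, its neighbors in the list and among the items of its color, and its block, piece and record in every layer $i\ge1$.
- A dictionary giving the first item of each color.

In constant time, a record can be searched for its entry for a given piece, or for its nearest entry on either side of that piece.

**Algorithm 1.** The query $\operatorname{pred}(q,c)$ in the layered structure.

1. Let $y$ be the first item of color $c$. If there is none, return *none*.
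2. For $i=K,K-1,\dots,1$, inspect the record of $y$ in layer $i$:
   - if it has an entry for the piece of $q$, set $y$ to the first item of that entry;
   - otherwise, if it has an entry to the left of that piece, return the last item of the nearest such entry;
   - otherwise, take the first item of the nearest entry to the right, and return the previous item of color $c$ (or *none*).
3. Return $y$.

At the start of iteration $i$, the items $y$ and $q$ lie in the same block of $\mathcal P_i$. The first case preserves this invariant, because a piece lies within one block of $\mathcal P_{i-1}$. In the other two cases the piece of $q$ has no item of color $c$, so the entry found gives the nearest such item on the left or on the right. If the loop finishes, then $y=q$. Hence the answer is correct.

A move in $\mathcal P_i$ affects one item, and only in layers $i$ and $i+1$. This is why an insertion costs $O(1)$ time per layer.

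### 4.3 Range Majority with Rounded Summaries

To combine $B$ summaries in constant time, we round their weights to $O(\log w)$ bits. Rounding can erase a one-vote lead, so a single candidate is not enough. We keep two candidates, and let the gap between $1/3$ and $1/2$ absorb the error.

For $f:\Sigma\to\mathbb Z_{\ge0}$, write $|f|=\sum_cf(c)$. A *summary* is such a function $\psi$ with at most two nonzero values. It is *$\eta$-valid* for a frequency function $f$ if
$$
\psi(c)\le f(c)\le\psi(c)+\frac{|f|-|\psi|}{3}+\eta|f|\qquad\text{for all }c. \tag{1}
$$

**Lemma 11 (Rounded merging).** Let $\psi_1,\dots,\psi_d$ be $\eta$-valid for $f_1,\dots,f_d$, and put $f=\sum_jf_j$ and $\phi=\sum_j\psi_j$. Let $\phi'$ be integer-valued, with $0\le\phi'\le\phi$ and $|\phi|-|\phi'|\le\theta|f|$. Let $\tau$ be the third largest value of $\phi'$, or $0$ if fewer than three values are nonzero. Then $\psi=\max\{\phi'-\tau,0\}$ is an $(\eta+\theta)$-valid summary for $f$.

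**Proof.** At most two values of $\phi'$ exceed $\tau$, and $\psi\le\phi\le f$. Summing (1) over $j$ gives
$$
f(c)\le\phi(c)+\frac{|f|-|\phi|}{3}+\eta|f|.
$$
Here $\phi(c)\le\psi(c)+\tau+\theta|f|$. The three largest values of $\phi'$ each lose $\tau$, so $|\psi|\le|\phi|-3\tau$. Therefore $\tau+(|f|-|\phi|)/3\le(|f|-|\psi|)/3$, which proves the claim. ∎

**Lemma 12 (Two candidates).** Let the runs of $L$ form a weighted list, weighted by length. Within the bounds of Lemma 9, the list can also return, for any nonempty range $L[a:b]$, at most two symbols that include its strict majority symbol if it has one.

### 4.4 Main Results

**Theorem 13 (Optimal RLE structure).** There is a deterministic augmented incremental RLE structure over arbitrary $w$-bit symbols, not known in advance, that uses $O(r)$ words and supports every operation in $O(1+\log r/\log w)$ worst-case time. No structure has an asymptotically smaller time bound for all four operations, whatever its space.

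**Proof.** We keep:

- a weighted list $A$ of all runs, augmented as in Lemma 12;
- a weighted list $A_c$ of the runs of $c$, for each symbol $c$ occurring in $L$;
- a weighted list $F$ of the occurring symbols in increasing order, weighted by frequency;
- a dictionary from each occurring symbol $c$ to $A_c$ and to its item in $F$;
- the structure of Lemma 10 on the runs, colored by their symbols.

The items that represent one run point to each other, and each item stores its own weight. The total space is $O(r)$ words.

*Rank.* Return $0$ if $i=0$ or $c$ does not occur. Otherwise let $x=A.\operatorname{find}(i)$ and $y=\operatorname{pred}(x,c)$, and return $0$ if $y$ does not exist. If $y=x$, return $A_c.\operatorname{before}(y)+i-A.\operatorname{before}(x)$. If $y\ne x$, return $A_c.\operatorname{before}(y)$ plus the length of $y$.

*Count.* Find the largest occurring symbol below $c$, and return the weight of $F$ up to and including it. Return $0$ if there is none.

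*Candidate.* Test each of the symbols from Lemma 12 with two rank queries. An empty range needs no test.

*Insert.* If $c$ is new, create $A_c$, and add $c$ to the dictionary and, with weight zero, to $F$. Increment $c$ in $F$. If $L[i-1]$ or $L[i]$ exists and equals $c$, increment its run in $A$ and $A_c$, and stop.

Otherwise let $x$ be the run containing $L[i-1]$, or the head if $i=0$. If $L[i]$ also lies in $x$, split $x$ at this position, both in $A$ and in the list of its symbol, and add the right part to the colored list. Then create a run of $c$ with weight zero. Place it after $x$ in $A$ and in the colored list, and after $\operatorname{pred}(x,c)$ in $A_c$, or after the head of $A_c$ if there is no such item. Finally, increment it in $A$ and $A_c$.

Every operation makes $O(1)$ calls of cost $O(h(r))$.

For optimality, recall that $O(m)$ bit flips and prefix-parity queries on $m$ bits require $\Omega(\log m/\log w)$ probes per operation when $w\ge\log m$ (Fredman and Saks, 1989). Flip bit $j$ by $\operatorname{insert}(0,j)$, and read a prefix parity from $C_L$. The string has $O(m)$ runs throughout. ∎

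**Corollary 14 (Faster LZM).** For $w=\Theta(\log n)$ and an alphabet not known in advance, LZM can be implemented deterministically with worst-case update time $O(1+\log z/\log\log n)$, prediction time $O(1)$ and $O(z\log z\log n)$ words. It makes at most $z(\log n+1)$ mistakes.

**Proof.** Combine Lemma 3 with Theorem 13, using $\log r=O(\log z+\log\log n)$. ∎

**Corollary 15 (The constant-time threshold).** Fix $0<\varepsilon<1$, let $w=\Theta(\log n)$, and let $z=z(n)$ satisfy $2\le z\le n^{1-\varepsilon}$. The following are equivalent.

1. $z\le\operatorname{polylog}(n)$.
2. Some deterministic majority-respecting predictor takes $O(1)$ worst-case time per round and $z^{1+o(1)}\operatorname{polylog}(n)$ words on all strings in $[z]^n$ with at most $z$ phrases.

**Proof.** Corollary 14 shows that (1) implies (2). If (2) holds, then Theorem 6 with $\sigma=z$ gives
$$
\log z=O(\log(S/z)+\log w)=o(\log z)+O(\log\log n),
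$$
which is (1). ∎

## 5. Discussion and Future Work

Theorem 13 settles the complexity of Avnery's interface. For the prediction problem itself, with large alphabets and $z\operatorname{polylog}(n)$ space, the optimal time lies between $\Omega(\log h(z))$ and $O(h(z))$ in the range of Theorem 6. These bounds are constant for the same values of $z$, but they grow at different rates.

**Open Problem.** Is there a majority-respecting predictor that uses $z\operatorname{polylog}(n)$ words and $(\log\log n)^{O(1)}$ worst-case time per round, for every $z$?

Our lower bound needs a large alphabet, space close to $z$, and close elections. It gives nothing superconstant for $\sigma=\operatorname{polylog}(n)$, for space $z^{1+\Omega(1)}$, or for amortized time. It also does not cover predictors that achieve $O(z\log n)$ mistakes without following narrow majorities.

## Appendix A. Proofs for Sections 2 and 3

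**Proof of Lemma 4.** Write $\lg x=\lceil\log(x+2)\rceil$ and $\ell=\log N+\nu$. For labeled (in their terms, colored) predecessor search, Pătraşcu and Thorup (2006, Section 1.3) prove a lower bound of a constant times
$$
\min\left\{\log_wN,\quad \lg\frac{\ell-\lg N}{a},\quad
\frac{\lg(\ell/a)}{\lg\left(\frac{a}{\lg N}\lg\frac{\ell}{a}\right)},\quad
\frac{\lg(\ell/a)}{\lg\left(\lg\frac{\ell}{a}\big/\lg\frac{\lg N}{a}\right)}\right\}.
$$
Their $a$ is within a constant factor of ours. The first term is $\Omega(\nu/a)$ and the second is $\Omega(\lg(\nu/a))$. Since $\ell=\Theta(\lg N)$ and $a=O(\lg N)$, the denominators of the last two terms are $O(1)$. Their numerators are at least $\lg(\nu/a)$. ∎

**Proof of Lemma 7.**

*Length.* There are at most $GM+2N=3N$ ballots, each of length at most $U^2+2$. Hence
$$
|H_{g,c,j}|\le(3N+1)(U^2+2)\le zU^2/2<n.
$$
Pad the history with zeros to length $n$.

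*Phrases.* The first ballot for each $g$ can be cut into $U+3$ parts: the bits of $a_g$, one overlapping copy, and two single symbols. Every other ballot needs three parts, because its power of $a_g$ occurs in that first ballot. The suffix $\diamond a_g^{\,j}\#_c$ and the padding need at most five more. The total is at most $9N+GU+5\le16N\le z$.

*Last phrase.* The symbol $\diamond$ occurs only once, so it is a phrase by itself. The remaining string $P=a_g^{\,j}\#_c$ occurs in the ballot of $(g,c,U)$. It is therefore the last phrase of $H_{g,c,j}$.

*Votes.* An occurrence of $P$ that is followed by a symbol ends at the $\#_c$ of a ballot, say that of $(g',c,j')$. The maximal string of bits preceding this $\#_c$ has length at most $j'U+1$ and ends with $a_{g'}^{\,j'}$. So $P$ occurs there exactly when $g'=g$ and $j'\ge j$. Each such ballot casts one vote, for its last symbol, and there are at most $1+2(U-1)$ of them.

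Let $D_j$ be the number of these votes for $\chi(g,c,j)$ minus the number for the other bit. Then $D_U=1$. For $j<U$, we have $D_j=D_{j+1}$ if $(g,c,j)$ is not a change point, and $D_j=2-D_{j+1}$ if it is. By downward induction, $D_j=1$ for all $j$. ∎

## Appendix B. Proofs for Section 4

A *packed array* has $O(B)$ fields of $O(\log w)$ bits. The word-parallel techniques of Fredman and Willard (1993) perform each of the following in constant time:

- reading, changing, inserting or deleting a field, and masking a range of fields;
- adding, comparing or selecting fieldwise, and finding the first or last nonzero field;
- computing, from arrays $X$, $Y$ and $V$, the array with $j$-th field $\sum_{i:X_i=Y_j}V_i$, and likewise with $>$ in place of $=$.

For the last operation, multiplications and masks lay out all pairs $(i,j)$ in $O(B^2\log w)=O(w)$ bits. Parallel comparisons select the terms, and one multiplication adds them. In particular, we can find a largest field, or mark all fields of one array whose values occur in another.

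A *registry* holds $O(B)$ objects and gives each new object the smallest unused positive integer as its *name*. It consists of a bit mask of the names in use and an array from names to objects. The array grows by doubling, with the copying spread over the preceding insertions. Operations take constant time, and the space is linear in the largest size the registry has had.

**Proof of Lemma 8.** We claim that the following hold between insertions:

- every block has fewer than $2m$ items;
- a coupled pair $(Y,Y')$ has $1\le|Y'|<m$ and $|Y|+|Y'|\ge2m$;
- an uncoupled block has at least $m$ items, unless it is the only block.

A block that reaches $2m$ items is, or becomes, the left block of a coupled pair, and loses an item at once. A right block gains items one at a time and is uncoupled on reaching $m$. Its partner then has at least $m$ items. This proves the claim.

Thus, when there are several blocks, only the right block of a pair can have fewer than $m$ items, and no two such blocks are adjacent. If an interval of $\ell$ items contains $d$ whole blocks, then $\lfloor d/2\rfloor m\le\ell$. The interval meets at most two further blocks. ∎

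**Proof of Lemma 9.**

*Shape.* Level $0$ of the tree is the list of items. The nodes of level $j+1$ are the blocks of a sliding partition of level $j$ with parameter $B$. The first positive level with a single node holds the root. Each node has at most $2B$ children.

Let $s_j$ be the size of level $j$. If $s_{j+1}>1$, then $s_j\ge2B$, and Lemma 8 gives $s_{j+1}\le2s_j/B+1\le3s_j/B$. Hence the height is $O(h(s))$ and at most $w$, and there are $O(s/B)$ internal nodes besides the root.

*Nodes.* A node keeps a registry of its children and a packed array of their names in order. Each child stores its parent and its name. We can thus pass between a child and its index in constant time.

If its children have total weights $p_1,\dots,p_d$, the node also keeps the sequence
$$
(\alpha,p_1,\dots,p_d,\beta)
$$
in the structure of Lemma 5(2). Operations on it take constant time, since $d\le2B$. A new node starts with $(\alpha,\beta)=(2^w,0)$. These two extra entries let weight enter on the left and leave on the right. A division followed by a merge *transfers* any available amount from one entry to the next.

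The root takes $O(\min\{s,B\})$ words and every other internal node takes $O(B)$, for a total of $O(s)$.

*Queries and increments.* For $\operatorname{before}$, walk to the root and add the weights of the earlier siblings on each level. For $\operatorname{increment}$, walk to the root and add one to the entry on the path. For $\operatorname{find}(i)$, walk down: search for $\alpha+i$ in each node, and subtract from $i$ the weight of the children that were skipped.

*Moves.* Suppose that a child of weight $p$ moves from a node $Y$ to the next node $Y'$ on the same level. Let $Z$ be their lowest common ancestor. We update the child's parent and name, and change the sequences as follows.

- In $Y$, merge the child's entry into $\beta$. In $Y'$, divide $\alpha$ into $\alpha-p$ and $p$.
- In each node strictly between $Y$ and $Z$, transfer $p$ from the last child to $\beta$.
- In each node strictly between $Y'$ and $Z$, transfer $p$ from $\alpha$ to the first child.
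- In $Z$, transfer $p$ between the two adjacent children concerned.

This takes $O(1)$ time if $Y$ and $Y'$ are siblings, and $O(h(s))$ time in general. On each level, a unit of weight only moves to the right, so it enters a given node at most once. Hence $\alpha$ stays positive, and all sums have $O(w)$ bits.

*Splits.* Add the new item to the parent of $x$ by dividing the entry of $x$, and apply the partition rules. Suppose that they open a block $Y'$ after $Y$. If $Y$ is the root, first give it a new parent, dividing that parent's $\alpha$ to create the entry of $Y$. Add $Y'$ as a sibling of $Y$ with weight zero, and perform the move. Then apply the rules one level higher, to the insertion of $Y'$.

The process stops at the first level where no block is opened. Every move except possibly the last is between siblings, so the total time is $O(h(s))$. The changed nodes and their ancestors number $O(1)$ per level. ∎

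**Proof of Lemma 10.** We first assume that an upper bound $R\ge4$ on the number of items is known, and achieve time $O(K)=O(h(R))$.

*Records.* A record keeps its entries in a registry, with a packed array that gives the piece name of each entry. We compare this array with the ordered array of piece names of the block. This marks, in list order, the pieces that have entries. The searches in Algorithm 1 therefore take constant time each, and a query takes $O(K)$ time.

*Detaching and attaching.* Blocks and pieces are intervals of the list. The items belonging to one record, or to one entry, are consecutive among the items of their color. So an item $x$ shares such an object with another item exactly when it shares it with a neighbor in the corresponding list.

To *detach* $x$ from layer $i$, delete its entry if $x$ is both the first and the last item of that entry. Otherwise, if $x$ is one of the two, replace it there by its neighbor of the same color within the entry. Delete the piece of $x$, and free its name, if neither list neighbor belongs to it. An empty record is abandoned.

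To *attach* $x$ to layer $i$, given its blocks in $\mathcal P_i$ and $\mathcal P_{i-1}$, do the following.

1. If a list neighbor has the same two blocks, use its piece. Otherwise create a piece. Its name goes right after that of the predecessor's piece if the predecessor is in the same block of $\mathcal P_i$, and first otherwise.
2. If a neighbor of the same color is in the same block of $\mathcal P_i$, use its record. Otherwise create a record.
3. If the record has no entry for the piece, create one holding $x$. Otherwise, if $x$ immediately precedes the entry's first item among the items of its color, make $x$ the first item. Treat the last item symmetrically.

Both procedures take constant time.

*Insertions.* Use one query and the dictionary to link the new item among the items of its color. Put it in its predecessor's block in each of $\mathcal P_1,\dots,\mathcal P_K$, and attach it to every layer. Then apply the rules to each partition in turn.

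A move of an item $x$ in $\mathcal P_i$ changes the block of no other item, and $\mathcal P_i$ is used only in layers $i$ and $i+1$. So we detach $x$ from these two layers, change its block, and attach it again. Lemma 8 holds throughout, so each block always has $O(B)$ pieces. An insertion takes $O(K)$ time. Even if abandoned objects are never reclaimed, $s$ insertions allocate $O(sK)$ words.

*Linear space.* We put only the head and certain other *marked* items in the layered structure. For the full list we keep:

- the order structure of Lemma 5(3);
- a doubly linked list for each color, and a dictionary of the first items of these lists;
- a weighted list in which marked items have weight $1$ and all others have weight $0$.

Using $\operatorname{before}$ and $\operatorname{find}$, we can find the last marked item at or before any item in $O(K)$ time.

We ensure that no color list has more than $2K$ consecutive unmarked items. To answer $\operatorname{pred}(q,c)$, find the last marked item at or before $q$, and query the layered structure there. This gives the last marked item of color $c$ at or before $q$. Scan the color list from that item, or from its start if there is none, comparing each item with $q$. The scan passes $q$ or reaches the end within $2K+2$ steps.

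To insert an item, use a query to place it in its color list, and add it, unmarked, to the other structures for the full list. Scan its stretch of consecutive unmarked items of that color. If the stretch now has $2K+1$ items, mark the middle one: insert it into the layered structure after the preceding marked item of the full list, and increment its weight. All of this takes $O(K)$ time.

Every marked item other than the head is immediately preceded in its color list by at least $K$ unmarked items. So at most $1+s/K$ items are marked, and the space is $O(s+K)$ words.

*Removing the bound $R$.* Let $R_0=4$ and $R_{j+1}=R_j^2$, and keep a log of all insertions. Copy $j$ of the structure, with bound $R_j$, is used until the list has $R_j$ items. While the list grows from $R_j/2$ to $R_j$ items, we build copy $j+1$ by replaying up to two logged insertions per new insertion. It is then complete when it is needed. Each item points to its counterparts in the two current copies.

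Both copies have $R=O(s^2)$, so $K=O(h(s))$. The abandoned copies have geometrically increasing sizes, and occupy $O(s)$ words in total. ∎

**Proof of Lemma 12.** Let $Q=2^q$, where $q$ is the least power of two with $2^q\ge48Bw$. Then $q=O(\log w)$. Put
$$
\theta=4B/Q\le1/(12w).
$$
Each node on level $j$ of the tree of Lemma 9 stores a $j\theta$-valid summary of the symbols below it. A run stores its exact frequency function, which is $0$-valid.

*Packed summaries.* The summaries of a node's children consist of at most $4B$ pairs (symbol, weight). We reserve two positions for each child, in order. The symbols are named by a registry, with a dictionary from symbols to names. The dictionary has $O(B)$ keys, so it takes constant time. A name is freed when no position carries it.

For a pair of weight $p\ge1$, four packed arrays hold the name of its symbol and the numbers
$$
e=\max\{1,\lfloor\log_Qp\rfloor\},\qquad
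\lfloor p/Q^{e-1}\rfloor,\qquad \lfloor p/Q^{e}\rfloor .
$$
Each has $O(\log w)$ bits, and unused positions hold zeros. The pairs of one child can be inserted, removed or replaced in constant time. The space of a node grows by a constant factor.

*Merging a range of children.* Let $f$ be the frequency function of the range. If it is zero, return the zero summary. Otherwise mask the positions of the range, and let $E$ be the largest exponent $e$ among them. Round every weight down to a multiple of $Q^{E-1}$. The quotient $\lfloor p/Q^{E-1}\rfloor$ is the first stored quotient if $e=E$, the second if $e=E-1$, and zero if $e\le E-2$. So two fieldwise selections produce all the quotients.

If $E=1$, nothing is lost. If $E\ge2$, some weight is at least $Q^E$, so $|f|\ge Q^E$ by (1). The total loss is then less than $4BQ^{E-1}\le\theta|f|$.

One packed operation sums the quotients by symbol name. The sums are below $4BQ^2$, so they fit in the fields. Three times, we extract a largest sum and mask the positions with its name. After scaling by $Q^{E-1}$, this gives the summary of Lemma 11. In a node of level $j$, it is $j\theta$-valid, and computing it takes constant time.

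*Updates.* An item created by a split of positive weight keeps the symbol of the original item, and an item created with weight zero may receive any symbol. A child that moves takes its pairs to its new parent. After each list operation, we visit the changed nodes and their ancestors from the bottom up. For each, we merge the range of all its children and replace its pairs in its parent. There are $O(1)$ such nodes per level, so this takes $O(h(r))$ time.

*Queries.* Find the runs containing $L[a]$ and $L[b-1]$. If they coincide, return their symbol. Otherwise $L[a:b]$ consists of two partial runs and at most two ranges of siblings per level, found by walking up from these runs. The height is at most $w$, so each part has a $(1/12)$-valid summary that can be computed in constant time.

Combine these summaries one at a time by Lemma 11 without rounding, which keeps them $(1/12)$-valid. By (1), a symbol absent from the final summary occurs at most
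$$
\left(\tfrac13+\tfrac1{12}\right)(b-a)<\tfrac12(b-a)
$$
times. So the at most two symbols of the final summary include the strict majority symbol, if there is one. The query takes $O(h(r))$ time and temporary space. ∎
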